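# When Every Candidate Meets the Same Rival: A Short Proof of Tail Mass Proportionality

Claude

*Autonomous unpublished manuscript*

## Abstract

The softmax in InfoNCE and its extreme-value alternatives are formulas for the probability that one of many independent candidates has the largest utility. Erol et al. (2026) derive them from a theorem stating that this probability is asymptotically proportional to the candidate's tail mass. We give a short leave-one-out proof. Every candidate faces almost the same rival, so all the ratios of winning probability to tail mass nearly agree, and summing over candidates identifies their value. The proof needs no Poisson limit, no convergence of densities and no evaluation of an integral. It also isolates a boundary term that the original proof omits. This term vanishes for Gumbel and Weibull tails. For Fréchet tails it can make the printed statement false, as we show by example.

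## 1. Introduction

Contrastive objectives such as InfoNCE train a model to pick one positive example out of a large pool (van den Oord et al., 2018). Their softmax form is the choice rule of Luce (1959), and it is exact when the candidates have independent utilities with additive Gumbel noise. Erol et al. (2026) ask which rule applies for other utility laws. Their main theorem, *tail mass proportionality*, says that in a large pool each candidate wins in proportion to its chance of exceeding a common high threshold. It is the basis of their WEINCE loss.

Results of this kind have a history in discrete choice and in probability. Exact proportionality holds when the distribution functions are powers of one another (see Mattsson et al., 2014), and Leonardi (1982) derived logit probabilities from the asymptotic theory of extremes. The closest earlier result is due to Davydov and Rotar (2023, Theorem 1); see also their point process treatment (2025). They obtain the same uniform asymptotics when $-\log F_i=c_ih(1+\delta_i)$, where the $\delta_i$ vanish uniformly at infinity and the factors $1+\delta_i$ are uniformly bounded above and away from zero on the whole support. The hypotheses of Erol et al. concern only the window in which the maximum typically falls. We know of no proof under those hypotheses other than the original one.

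Both proofs express the winning probability as an integral, find the limit of the integrand, and evaluate the result. We avoid this computation by comparing the candidates with one another.

We make three contributions. First, we prove tail mass proportionality in three elementary steps, using fewer hypotheses. Second, we identify exactly when the printed conclusion holds. Third, we give a short independent proof of the accompanying Fisher–Tippett–Gnedenko (FTG) theorem for non-identical utilities, whose statement also needs a correction.

## 2. Revisiting the Top-1 Link

### 2.1 Winning Probabilities in a Random Utility Model

**Definition 2.1 (Winning probabilities and tail masses).** Let $X_1,\dots,X_n$ be independent utilities with densities. Their laws are determined by fixed scores and may depend on $n$. Given $a_n>0$ and $b_n\in\mathbb R$, put

$$
Y_i=\frac{X_i-b_n}{a_n},\qquad S_i(x)=\mathbb P(Y_i>x),\qquad M=\max_{i\le n} Y_i .
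$$

Let $I_n$ be the almost surely unique index attaining $M$. The winning probabilities, the tail masses (assumed positive) and the total mass are

$$
p_i=\mathbb P(I_n=i),\qquad w_i=\mathbb P(X_i>b_n)=S_i(0),\qquad \Lambda_n=\sum_{i=1}^n w_i .
$$

The hypotheses of Erol et al. say that the masses are small and that the rescaled tails $S_i/w_i$ share a limiting shape $\bar\nu$ on a window $D=(l,r)$. They also impose an integrable envelope on $D$. We list them as Assumption A.1. The question is then:

> *Why should a common tail shape force $p_i\approx w_i/\Lambda_n$, with small relative error for every candidate?*

### 2.2 Tail Masses Determine the Link

Let $e_i=\mathbb P(I_n=i,\ Y_i\le l)$ be the probability that candidate $i$ wins from below the window. The proof of the following theorem is in Appendix A.

**Theorem 2.2 (Tail mass proportionality).** *Under Assumption A.1, uniformly in $1\le i\le n$,*

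$$
p_i=\frac{w_i}{\Lambda_n}\,(1+o(1))+e_i .
$$

*In particular, if $l=-\infty$, or more generally if $M>l$ almost surely, then uniformly in $i$,*

$$
p_i=\frac{w_i}{\Lambda_n}\,(1+o(1)). \tag{2.1}
$$

**The boundary term.** Erol et al. state (2.1) without any condition on $l$. Their proof replaces an integral over $\mathbb R$ by one over $D$, which discards $e_i$. By Theorem 2.2, (2.1) holds if and only if $\max_i e_i/w_i\to0$. The theorem therefore gives their conclusion in every instance where it is true. In their setting $M$ converges in law to an extreme value distribution $G$, and there are two cases.

1. **Gumbel and Weibull.** Here $G>0$ everywhere. The proof shows that $\mathbb P(M\le l)\to0$, which forces $l=-\infty$. So (2.1) holds with no extra condition.
2. **Fréchet.** Here $l$ is finite. In their multiplicative model, with positive utilities, tail index $\alpha$ and the usual choice $a_n=b_n/\alpha$, $l=-\alpha$, we have $M>l$ and (2.1) holds. In general it can fail (Example A.3).

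**The normalizing constants.** Erol et al. take $a_n,b_n$ from their generalized FTG theorem. Our proof of Theorem 2.2 does not use that result, so we treat it separately in Appendix B.

## 3. Leave One Out: Comparing the Candidates Directly

**A common rival.** Fix a level $u$ in the window. To win above $u$, candidate $i$ must beat both $u$ and the best of the other candidates. Given this rival value $x$, it succeeds with probability $S_i(x)\approx w_i\bar\nu(x)$. Deleting one candidate rarely changes the rival, so $p_i/w_i$ hardly depends on $i$. Since the $p_i$ sum to one, the common value must be $1/\Lambda_n$. The distribution of the rival is never computed.

**Comparison with earlier proofs.**

| Task | Erol et al. | Davydov and Rotar (global hypotheses) | This paper |
|---|---|---|---|
| Handle the competitors | Expand the logarithm of their product to get a Poisson limit | Integrate by parts and invert $-\sum_j\log F_j$ | Delete one term from a maximum |
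| Pass to the limit | Density convergence and dominated convergence | Dominated convergence | Uniform convergence of tails above a cutoff |
| Find the constant | Evaluate $\int(-\bar\nu')e^{-\Lambda_n\bar\nu}$ | Evaluate $\int ye^{-y}\,dy$ | Probabilities sum to one |

The ingredients have precedents. Deleting one variable is a familiar step from the Chen–Stein method (Chen, 1975). The basic formula of Davydov and Rotar can be read as evaluating every candidate's $-\log F_i$ at the same maximum. Menet et al. (2025) approximate Gaussian winning probabilities using a shared threshold, which they fix by making the estimates sum to one.

## 4. Conclusion

Tail mass proportionality follows from two facts: the candidates share a tail shape, and they face nearly the same rival. The density and envelope assumptions serve only to control wins at unusually low levels. For Gumbel and Weibull tails, the two regimes used by WEINCE, the theorem holds as originally stated. For Fréchet tails, wins below the window must be controlled as well.

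## Impact Statement

This paper concerns the mathematical justification of existing loss functions. It introduces no data or systems, and its corrections do not bear on the experiments of Erol et al.

## References

Bickel, P. J. and Sakov, A. Equality of types for the distribution of the maximum for two values of $n$ implies extreme value type. *Extremes* 5, 2002.

Chen, L. H. Y. Poisson approximation for dependent trials. *Annals of Probability* 3:534–545, 1975.

Davydov, Y. and Rotar, V. The distribution of argmaximum or a winner problem. arXiv:2305.05967, 2023.

Davydov, Y. and Rotar, V. Point process approach to the winner problem. arXiv:2503.02473, 2025.

de Haan, L. Sample extremes: an elementary introduction. *Statistica Neerlandica* 30:161–172, 1976.

Erol, M., Evren, S., Ozel, O., Morgan, A., Ryu, J. J., and Zheng, L. When softmax fails at the top: Extreme-value corrections for InfoNCE. *ICML*, 2026. arXiv:2606.00262.

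Leonardi, G. The structures of random utility models in the light of the asymptotic theory of extremes. IIASA Working Paper WP-82-091, 1982.

Luce, R. D. *Individual Choice Behavior*. Wiley, 1959.

Mattsson, L.-G., Weibull, J. W., and Lindberg, P. O. Extreme values, invariance and choice probabilities. *Transportation Research Part B* 59:81–95, 2014.

Mejzler, D. On a certain class of limit distributions and their domain of attraction. *Transactions of the AMS* 117:205–236, 1965.

Menet, N., Hübotter, J., Kassraie, P., and Krause, A. LITE: Efficiently estimating Gaussian probability of maximality. *AISTATS*, 2025.

Sethuraman, J. On a characterization of the three limiting types of the extreme. *Sankhyā A* 27, 1965.

van den Oord, A., Li, Y., and Vinyals, O. Representation learning with contrastive predictive coding. arXiv:1807.03748, 2018.

van der Vaart, A. W. *Asymptotic Statistics*. Cambridge University Press, 1998.

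## Appendix A. Proof of Tail Mass Proportionality

### A.1 Assumptions

These are the hypotheses of Erol et al. (2026, Appendix B), written for the normalized utilities. Let $f_i$ be the density of $Y_i$.

**Assumption A.1.** For some interval $D=(l,r)$ with $-\infty\le l<r\le\infty$, some functions $\bar\nu,v:D\to(0,\infty)$ and some $\Phi\in L^1(D)$, the following hold.

- **(A1)** $\max_i w_i\to0$, and $0<\liminf\Lambda_n\le\limsup\Lambda_n<\infty$.
- **(A2)** $S_i/w_i\to\bar\nu$ and $f_i/w_i\to v$, uniformly in $i$ and on compact subsets of $D$.
- **(A3)** $\bar\nu(x)=\int_x^r v$, with $\bar\nu(l+)=\infty$ and $\bar\nu(r-)=0$.
- **(A4)** For large $n$, every $i$ and every $x\in D$, we have $f_i(x)\prod_{j\ne i}(1-S_j(x))\le w_i\Phi(x)$.

We never use the function $v$. From (A3) we need only that $\bar\nu$ is nonincreasing and has the stated limits.

### A.2 The Leave-One-Out Argument

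**Theorem 2.2 (restated).** *Under Assumption A.1, $p_i=(w_i/\Lambda_n)(1+o(1))+e_i$ uniformly in $i$.*

*Proof.* Set $\bar\nu=0$ on $[r,\infty)$ and fix $u\in D$. Every $o(1)$ below is uniform in $i$.

**Step 1: A common tail.** For $t\in(u,r)$, (A2) gives $S_i/w_i\to\bar\nu$ uniformly on $[u,t]$. To the right of $t$, both functions lie in $[0,\bar\nu(t)+o(1)]$ by monotonicity. Letting $t\uparrow r$ gives

$$
\sup_{x\ge u}\,\bigl|S_i(x)/w_i-\bar\nu(x)\bigr|=o(1). \tag{A.1}
$$

In particular $S_i(u)=o(1)$, by (A1).

**Step 2: A common rival.** Let $R=\max(u,M)$ and $R_i=\max(u,\max_{j\ne i}Y_j)$. Up to a null event, candidate $i$ wins above $u$ exactly when $Y_i>R_i$. Since $R_i$ is independent of $Y_i$,

$$
\frac{\mathbb P(I_n=i,\ Y_i>u)}{w_i}
=\frac{\mathbb E\,S_i(R_i)}{w_i}
=\mathbb E\,\bar\nu(R_i)+o(1)
=\mathbb E\,\bar\nu(R)+o(1). \tag{A.2}
$$

The second equality is (A.1). The third holds because $0\le\bar\nu\le\bar\nu(u)$ on $[u,\infty)$, and $R_i=R$ outside the event $\{Y_i>u\}$, which has probability $o(1)$.

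**Step 3: Averaging.** Put $q_i=p_i-e_i=\mathbb P(I_n=i,\ Y_i>l)$. By (A4),

$$
\mathbb P(I_n=i,\ l<Y_i\le u)=\int_l^u f_i\prod_{j\ne i}(1-S_j)\le w_i\int_l^u\Phi .
$$

The term $\mathbb E\,\bar\nu(R)$ in (A.2) does not depend on $i$. Hence

$$
\limsup_{n\to\infty}\ \max_{i,j}\Bigl|\frac{q_i}{w_i}-\frac{q_j}{w_j}\Bigr|\le\int_l^u\Phi ,
$$

and letting $u\downarrow l$ shows that the left side is zero. Averaging over $j$ with weights $w_j/\Lambda_n$ gives

$$
\frac{q_i}{w_i}=\frac{\sum_j q_j}{\Lambda_n}+o(1)=\frac{\mathbb P(M>l)}{\Lambda_n}+o(1).
$$

Since $\Lambda_n$ is bounded, this proves (2.1) whenever $M>l$ almost surely. In general it remains to note that $\mathbb P(M\le l)\to0$. Indeed,

$$
\mathbb P(M\le l)\le\mathbb P(M\le u)\le e^{-\sum_jS_j(u)}=e^{-\Lambda_n\bar\nu(u)+o(1)}, \tag{A.3}
$$

where $\liminf\Lambda_n>0$ and $\bar\nu(u)\to\infty$ as $u\downarrow l$. ∎

### A.3 Wins at Low Levels

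The proof is complete. This subsection shows that its handling of low levels cannot be improved.

**Corollary A.2 (An exact criterion without densities).** *Suppose that the utilities have continuous distribution functions. Assume only (A1), the tail convergence in (A2), and the two limits in (A3). Then (2.1) holds if and only if*

$$
\lim_{u\downarrow l}\ \limsup_{n\to\infty}\ \max_i\frac{\mathbb P(I_n=i,\ Y_i\le u)}{w_i}=0 .
$$

*Proof.* Steps 1 and 2 use only these hypotheses. Averaging (A.2) with weights $w_i/\Lambda_n$ gives $\mathbb E\,\bar\nu(R)=\mathbb P(M>u)/\Lambda_n+o(1)$. Thus, for fixed $u$ and uniformly in $i$,

$$
\frac{p_i}{w_i}-\frac1{\Lambda_n}=\frac{\mathbb P(I_n=i,\ Y_i\le u)}{w_i}-\frac{\mathbb P(M\le u)}{\Lambda_n}+o(1).
$$

By (A.3), the term $\mathbb P(M\le u)/\Lambda_n$ vanishes as $n\to\infty$ and then $u\downarrow l$. Both implications follow. ∎

**Example A.3 (The boundary term cannot be dropped).** Let $\varepsilon_i=4^{-i}$ if $i$ is a power of two, and $\varepsilon_i=1$ otherwise. With probability $\varepsilon_i$, draw $X_i$ from the law with survival function $1/(t+3)$ on $t\ge-2$. Otherwise draw it uniformly from $[-1,0]$. Take $a_n=b_n=n$ and $D=(-1,\infty)$.

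For $x\in D$, write $z=1+x+3/n$. Then

$$
S_i(x)=\frac{\varepsilon_i}{nz},\qquad f_i(x)=\frac{\varepsilon_i}{nz^2},\qquad w_i=\frac{\varepsilon_i}{n+3}.
$$

Since $\sum_{i\le n}\varepsilon_i=n-O(\log n)$, conditions (A1)–(A3) hold with $\bar\nu(x)=(1+x)^{-1}$. For large $n$,

$$
\frac{f_i(x)}{w_i}\prod_{j\ne i}(1-S_j(x))\le 2z^{-2}e^{-1/(2z)}\le\min\{5,\ 2(1+x)^{-2}\},
$$

so (A4) holds too.

The FTG hypotheses of Appendix B are also satisfied. For fixed $m$, any $n$ of the first $mn$ indices include only $O(\log n)$ powers of two. Their normalized maximum therefore has the limit law $\exp(-1/(1+x))$ on $x>-1$, and $\max_iS_i(x)\to0$ there.

However, each $X_j$ lies below $-1/2$ with probability at least $1/2$, and above it with probability at least $2/5$. When $n\ge4$ is a power of two,

$$
p_n\ge\tfrac25\,2^{-(n-1)},\qquad\text{whereas}\qquad w_n/\Lambda_n\le4^{-n}.
$$

Thus (2.1) fails.

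## Appendix B. The Generalized FTG Theorem

### B.1 Motivation

Erol et al. (2026, Appendix A) extend the FTG theorem to non-identical utilities under a block homogeneity condition. In the last step of their permutation argument, they use that the limit law of a block equals the overall limit law. Their assumption does not imply this, and without it the theorem is false (Example B.3). We prove the statement that their argument addresses, under the weakest possible condition on the block limits.

### B.2 Statement

Two distribution functions have the same *type* if they differ by an increasing affine change of variable. Put $G_\xi(x)=\exp(-(1+\xi x)^{-1/\xi})$ where $1+\xi x>0$, with $G_0(x)=\exp(-e^{-x})$.

**Assumption B.1.** The variables $X_i\sim F_i$ are independent. With $M_n=\max_{i\le n}X_i$, the law of $(M_n-b_n)/a_n$ converges to a continuous distribution function $G$. For each $m\ge2$ there is a nondegenerate distribution function $H_m$ such that, for a uniform random permutation $\pi$ of $\{1,\dots,mn\}$,

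$$
\prod_{i=1}^nF_{\pi(i)}(b_n+a_nx)\to H_m(x)\quad\text{in probability.}
$$

**Theorem B.2.** *Under Assumption B.1, $G$ has the type of some $G_\xi$ if and only if $H_2$ and $H_3$ have the type of $G$. In particular, this holds when $H_m=G$.*

*In that case choose $a_n,b_n$ so that $G=G_\xi$. Suppose also that $\max_{i\le n}(1-F_i(b_n+a_nx))\to0$ whenever $0<G(x)<1$. Then, uniformly on compact subsets of $\{0<G<1\}$,*

$$
\frac{\sum_{i\le n}(1-F_i(b_n+a_nx))}{\sum_{i\le n}(1-F_i(b_n))}\to(1+\xi x)^{-1/\xi}.
$$

### B.3 Proof

Multiplying the blocks together replaces the variance estimates of the original proof. The rest is classical. The use of quantiles follows de Haan (1976), and the fact that two block sizes suffice goes back to Sethuraman (1965); see also Bickel and Sakov (2002). We use the standard fact that weak convergence implies convergence of quantile functions at the continuity points of the limit (van der Vaart, 1998, Lemma 21.2).

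*Proof.* For a distribution function $F$, let $Q_F(t)=\inf\{x:F(x)\ge\exp(-e^{-t})\}$. This function is nondecreasing and left-continuous. It satisfies $Q_{F^m}(t)=Q_F(t+\log m)$, and $Q_{G_\xi}(t)=(e^{\xi t}-1)/\xi$, read as $t$ when $\xi=0$.

**Step 1: Multiplying the blocks.** The permutation splits the first $mn$ indices into $m$ identically distributed blocks. Each block's product tends to $H_m(x)$ in probability, so

$$
\mathbb P(M_{mn}\le b_n+a_nx)\to H_m(x)^m .
$$

Let $A_n$ and $B_n$ be the $Q$-functions of $(M_{mn}-b_{mn})/a_{mn}$ and $(M_{mn}-b_n)/a_n$. Then $B_n$ is an increasing affine function of $A_n$. Outside a countable set, $A_n(t)\to Q_G(t)$ and $B_n(t)\to Q_{H_m}(t+\log m)$. Evaluating at two such points where $Q_G$ differs shows that the affine coefficients converge. By left-continuity,

$$
Q_{H_m}(t+\log m)=\alpha_mQ_G(t)+\beta_m\qquad(t\in\mathbb R). \tag{B.1}
$$

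Here $\alpha_m>0$ because $H_m$ is nondegenerate. If $G$ has the type of $G_\xi$, then $Q_G(t-\log m)$ is an increasing affine function of $Q_G(t)$. So (B.1) shows that $H_m$ has the type of $G$.

**Step 2: Two periods.** Conversely, suppose that $H_2$ and $H_3$ have the type of $G$. By (B.1), translation by $\log m$ multiplies the nonzero Stieltjes measure $dQ_G$ by a constant $\gamma_m>0$, for $m=2,3$. Define $\xi$ by $2^\xi=\gamma_2$, and put $\lambda(dt)=e^{-\xi t}\,dQ_G(t)$.

The measure $\lambda$ has period $\log2$, so all half-open intervals of length $\log 2$ have the same finite positive mass. Translation by $\log3$ multiplies $\lambda$ by a constant, which must therefore be $1$. For continuous compactly supported $\varphi$, the continuous function $h\mapsto\int\varphi(t+h)\,\lambda(dt)$ is thus constant on the dense set $\mathbb Z\log2+\mathbb Z\log3$, and hence everywhere. It follows that $\lambda=\sigma\,dt$ for some $\sigma>0$. Integrating gives $Q_G=Q_G(0)+\sigma Q_{G_\xi}$, as required.

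**Step 3: Tail ratios.** Put $y_i=1-F_i(b_n+a_nx)$. Since $y\le-\log(1-y)\le y/(1-y)$ and $\max_iy_i\to0$,

$$
\sum_{i\le n} y_i\sim-\log\prod_{i\le n}(1-y_i)\to(1+\xi x)^{-1/\xi}.
$$

Divide by the same relation at $x=0$. The convergence is uniform on compact sets because the functions are monotone and the limit is continuous. ∎

### B.4 The Condition on the Block Limits Is Needed

Maxima of non-identical variables are known to have a larger class of limit laws (Mejzler, 1965). Block homogeneity alone does not exclude them.

**Example B.3.** Let $F_i(t)=\exp(-e^{-t}-(2i-1)e^{-2t})$, $a_n=1$ and $b_n=\log n$. For every $n$, the variable $M_n-\log n$ has distribution function

$$
G(x)=\exp(-e^{-x}-e^{-2x}).
$$

Moreover, $\max_{i\le n}(1-F_i(\log n+x))\le(e^{-x}+2e^{-2x})/n\to0$.

The block product equals $\exp(-e^{-x}-T_ne^{-2x})$, where $T_n=n^{-2}\sum_{i\le n}(2\pi(i)-1)$. This variable has mean $m$. Its summands are negatively correlated, so its variance is at most $4m^2/n$. Assumption B.1 therefore holds with $H_m(x)=\exp(-e^{-x}-me^{-2x})$.

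Since $0<G<1$ on all of $\mathbb R$, the only extreme value type available to $G$ is the Gumbel type. This is impossible, because $\log(-\log G)$ is not affine.
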